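# On the exact number of iterations of greedy block nonlinear Kaczmarz methods with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based weighted greedy block Kaczmarz methods depend on a threshold $\rho$, a weight exponent $q$ and a momentum parameter $\omega$. For Gaussian systems with $m=n^{a}$ equations, $a>1$, and moderate momentum, we show that the number of iterations is given exactly by a scalar recursion that does not involve $n$. The error stays almost constant and then drops by a power of $n$ in one step. Outside a countable set of exponents $a$, the choice $q=2$, $\omega=0$ is optimal and takes $\lceil\ln(1-1/a)/\ln\rho\rceil$ iterations. In an explicit parameter range, the number of iterations stays bounded if and only if $\rho^{1-q/2}<2(1+\omega)$. Hence momentum can give an unbounded speed-up although the condition number tends to one. The exact counts hold locally for nonlinear systems with a Gaussian Jacobian at the solution.

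**Keywords:** Nonlinear equations; Greedy block Kaczmarz method; Heavy ball method; Average-case analysis

## 1. Introduction

We study the iterative solution of
$$f(x)=0,\tag{1.1}$$
where $f:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$ is continuously differentiable and has a zero $x^\dagger$.

Block Kaczmarz methods use a subset of the equations in each step. For linear systems with randomly sampled blocks, the gain over single rows was quantified by Needell and Tropp [1] and by Necoara [2]. Greedy block methods instead take all equations whose residual exceeds a threshold tied to the largest residual. Examples are the methods of Niu and Zheng [3], Chen and Huang [4], and Xiao, Yin and Zheng [5]. Their convergence factors involve the selected blocks, whose sizes are not known in advance.

For (1.1), Lv et al. [6] introduced pseudoinverse-free greedy block methods, and Ye and Yin [7] weighted the selected equations by a power of their residuals. Jiang, Bao, Xing and Li [8] added heavy ball momentum and obtained the RBWNK-m and MRWNK-m methods. Ding, Wang and Zou [9] analyzed adaptive momentum under conditions on the blocks and angles produced by the iteration.

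The choice of $q$, $\rho$ and $\omega$ is left open in [8], and the experiments there show an effect that the theory does not explain. On the singular Broyden problem with $n=500$, momentum reduces the count for RBWNK with $q=4$ from 2651 iterations to 82. For MRWNK with $q=2$ the count is 31 with or without momentum.

Motivated by this observation, we determine the number of iterations of both methods, without modifying them, on tall Gaussian systems. On these systems the bounds of [8] give at best $O(n)$ iterations. Our results are the following.

- No choice of $q$ and $\omega$ takes fewer than $\lceil\ln(1-1/a)/\ln\rho\rceil$ iterations (Theorem 3.1).
- For moderate momentum, a scalar recursion gives the exact number (Theorem 3.2).
- The choice $q=2$, $\omega=0$ attains the lower bound, and a phase transition occurs at $\rho^{1-q/2}=2(1+\omega)$ (Theorem 3.3). The RBWNK method with $q=4$ and no momentum lies exactly on the transition.
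- For almost equally scaled diagonal systems, the same boundary separates $O(\ln m)$ from $\Omega(m)$ iterations in the worst case (Theorem 3.4).

To our knowledge, these are the first exact asymptotic iteration counts for greedy block Kaczmarz methods.

The proof uses the Gaussian conditioning technique of Bolthausen [10] and of Bayati and Montanari [11]. Stagewise thresholding with random matrices was studied for sparse recovery in [12]. The state evolution theorem of [11] does not apply here, because the selection rule is discontinuous and one large residual can change the whole block. We must therefore control every residual, which we do by a reflection argument. The number $2(1+\omega)$ is the classical step size limit of the heavy ball method [13]. Here it restricts the weights of the selected equations.

Section 2 recalls the methods. Section 3 defines the recursion and proves the theorems. Section 4 gives examples, and Section 5 concludes.

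## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $z^{(j)}$ for the $j$th entry of $z$, and $z_J$ for the restriction of $z$ to an index set $J$. "With high probability" means with probability tending to one as $n\to\infty$. Constants may depend on all fixed parameters, but not on $m$ or $n$.

### 2.1. The RBWNK-m and MRWNK-m methods

Fix an integer $q\ge2$, $\rho\in(0,1)$ and $\omega\in[0,1)$. Put $r_k=f(x_k)$ and $M_k=\|r_k\|_\infty$. The block is $\tau_k=\{j:|r_k^{(j)}|\ge t_k\}$, where
$$t_k^2=\rho M_k^2\quad\text{(MRWNK-m)},\qquad t_k^2=\tfrac12\big(M_k^2+\|r_k\|^2/m\big)\quad\text{(RBWNK-m)}.$$
Let $\eta_k^{(j)}=|r_k^{(j)}|^{q-2}r_k^{(j)}$ for $j\in\tau_k$, and $\eta_k^{(j)}=0$ otherwise. Starting from $x_{-1}=x_0$, the methods of [8] compute
$$x_{k+1}=x_k-\gamma_kf'(x_k)^T\eta_k+\omega(x_k-x_{k-1}),\qquad \gamma_k=\frac{\eta_k^Tr_k}{\|f'(x_k)^T\eta_k\|^2}.\tag{2.1}$$
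We set $\gamma_k=0$ if $r_k=0$. **For RBWNK-m, $\rho$ stands for $1/2$ in all formulas below.** We write
$$\theta=\sqrt\rho,\qquad \Lambda=\theta^{2-q},\qquad e_k=x_k-x^\dagger,\qquad w_k=\gamma_k\eta_k .$$
For a fixed $\varepsilon\in(0,1)$, the number of iterations is $\mathrm{IT}=\min\{k:\|e_k\|\le\varepsilon\|e_0\|\}$.

### 2.2. A uniform law of large numbers

The next lemma combines the Vapnik–Chervonenkis bound of [14] with [15, Theorems 2.6.7 and 2.14.1].

**Lemma 2.1.** *Let $\mathcal F$ be a parametrized family of functions with $|F|\le\bar F$ for all $F\in\mathcal F$. Suppose that their subgraphs are described, jointly in the argument and the parameters, by one Boolean combination of at most $C_0$ polynomial inequalities of degree at most $C_0$ in at most $C_0$ variables. Then, for independent copies $X_1,\dots,X_m$ of a random vector $X$,*
$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_{j=1}^mF(X_j)-m\,\mathbb EF(X)\Big|\le C\big(m\,\mathbb E\bar F(X)^2\big)^{1/2},$$
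*where $C$ depends only on $C_0$.*

## 3. Main Results

### 3.1. The limit recursion

The following recursion will describe the history of a single residual, measured in units of $M_0$.

**Definition 3.1.** An *orbit* of length $0$ is a pair $y_{-1}=y_0\in[-1,1]$. Given all orbits of length $k$, let $H_k$ be the largest value of $|y_k|$, and let $T_k=\theta H_k$. The orbits of length $k+1$ are obtained from
$$y_{k+1}=(1+\omega-d_k)y_k-\omega y_{k-1},\qquad d_k=s_k|y_k/T_k|^{q-2}.\tag{3.1}$$
Here $s_k=1$ if $|y_k|>T_k$, $s_k=0$ if $|y_k|<T_k$, and both values are allowed if $|y_k|=T_k$. An orbit of length $k$ is *strict* if $|y_l|\ne T_l$ for all $l<k$.

The orbits of a given length form a compact set. We have $H_k>0$, since an orbit with small $|y_0|$ is constant. Put $\bar H_k=\max_{0\le l\le k}H_l$ and $\bar H_{-1}=0$. Let $D_k=\partial y_k/\partial y_0$, computed with all $s_l$ and $T_l$ held fixed, so that $D_{-1}=D_0=1$.

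**Lemma 3.1.** *Suppose that $T_l>2\omega\bar H_l$ for all $l<k$, and that $\omega\le1/6$ if $q=3$. Every orbit of length $k$ with $|y_k|>2\omega\bar H_{k-1}$ has the following properties.*

*(i) If $s_l=1$ for some $l<k$, then $q\ge3$ and $|y_l|>T_l$.*

*(ii) $y_0y_kD_k>0$, $\ |D_k|\ge2^{-k}$, $\ |D_{k-1}|\le2|D_k|$, and $y_k(y_k-y_{k-1})\ge0$.*

*(iii) Decreasing $|y_0|$ slightly, with $s_0,\dots,s_{k-1}$ unchanged, gives a strict orbit.*

*Moreover, $H_k\ge T_{k-1}$ if $k\ge1$.*

*Proof.* We use induction on $k$. If all $s_l$ vanish, the orbit is constant and (i) and (ii) are clear. Otherwise $\omega<1/2$. Let $l<k$ be the last index with $s_l=1$. Since $|y_l|\ge T_l$, the induction hypothesis applies at time $l$.

After time $l+1$, each increment is $\omega$ times the previous one. With $\sigma=1+\omega+\dots+\omega^{k-l-1}$, this gives
$$y_k=y_l+\sigma(y_{l+1}-y_l)=-\sigma(d_l-1)y_l+\big[\omega^{k-l}y_l-\sigma\omega y_{l-1}\big].$$
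Since $\omega^{k-l}+\sigma\omega\le2\omega$, the bracket has modulus at most $2\omega\bar H_{k-1}<|y_k|$. As $d_l\ge1$, it follows that $d_l>1$ and $y_ky_l<0$. This proves (i). It also shows that $y_{l+1}-y_l$ has the sign of $y_k$, which gives the last inequality in (ii).

Differentiating (3.1) yields
$$\frac{D_{l+1}}{D_l}=1+\omega-(q-1)d_l-\omega\frac{D_{l-1}}{D_l}\le2+3\omega-q\le-\frac12 .$$
The ratios $D_p/D_l$ are nonincreasing for $l+1\le p\le k$, again because increments are multiplied by $\omega$. The rest of (ii) follows.

By (i), an equality $|y_p|=T_p$ with $p<k$ can occur only when $s_p=0$. By (ii) at time $p$, decreasing $|y_0|$ then decreases $|y_p|$. This proves (iii).

Finally, among the orbits of length $k-1$ with $|y_{k-1}|\ge T_{k-1}$, choose one with the smallest $|y_0|$. By (iii), it has $|y_{k-1}|=T_{k-1}$. Extend it with $s_{k-1}=0$. Then (ii) at time $k-1$ gives $|y_k|\ge T_{k-1}$. ∎

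**Lemma 3.2.** *Let $\omega<1/2$. Consider a family of sequences with $y_{-1}=y_0$ and $y_{k+1}=(1+\omega-d_k)y_k-\omega y_{k-1}$, and let $Y_k<\infty$ be the supremum of $|y_k|$ over the family. Suppose that, for all members and all $k$,*
$$d_k\le\Lambda',\qquad(1+2\omega-d_k)|y_k|\le\kappa Y_k,$$
*where $\Lambda'<2(1+\omega)$ and $0\le\kappa<1-2\omega$. Then $Y_k\le\frac{1+\omega}{1-\omega}\lambda^{k/2}Y_0$ for some $\lambda<1$ depending only on $\omega,\Lambda',\kappa$.*

*Proof.* Put $p_k=y_k+\omega y_{k-1}$, $\kappa'=\max\{\kappa,(\Lambda'-1-2\omega)(1-2\omega)\}$ and $\lambda=2\omega+\kappa'<1$. Suppose that all members satisfy
$$|y_k|\le B,\qquad|y_{k-1}|\le B,\qquad|p_k|\le(1-\omega)B.\tag{3.2}$$
This holds at $k=0$ with $B=\frac{1+\omega}{1-\omega}Y_0$. With $\delta=d_k-1-2\omega<1$, we have
$$p_{k+1}=-\delta y_k-\omega y_{k-1}=-\delta p_k-(1-\delta)\omega y_{k-1}.$$
Use the first expression if $\delta\le0$ and the second if $\delta>0$. In both cases $|p_{k+1}|\le(\omega+\kappa')B\le(1-\omega)\lambda B$, and so $|y_{k+1}|\le(2\omega+\kappa')B=\lambda B$. Thus (3.2) holds at time $k+1$ with $B$, and at time $k+2$ with $\lambda B$. ∎

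### 3.2. Convergence analysis

**Assumption 3.1.** We have $f(x)=A(x-x^\dagger)$, where $A\in\mathbb R^{m\times n}$ has independent $N(0,1/n)$ entries and $m=n^{a+o(1)}$ for a fixed $a>1$. The initial error $e_0\ne0$ is independent of $A$.

Nonlinear systems are treated in Corollary 3.1. Put
$$h_*=\sqrt{1-1/a},\qquad R=\sqrt{2\ln m},\qquad L=\ln n .$$
By homogeneity we may assume $\|e_0\|=\sqrt n/R$. Then $r_0=g_0/R$ for a standard Gaussian vector $g_0$. About $m^{1-h^2}$ initial residuals exceed $h$ in modulus, so about $n$ of them exceed $h_*$.

Fix an integer $K\ge1$ and a level $h_0\in(h_*,1)$. Put $J=\{j:|r_0^{(j)}|\ge h_0\}$ and $S=m^{1-h_0^2}$. Choose $\nu>0$ such that $S\le n^{1-4\nu}$ for large $n$.

We will compare each residual with the following *row model*. Its input is $\zeta=(\zeta_0,\dots,\zeta_K)$, and its parameters are numbers $t_l,\gamma_l,c_{lp}$ and vectors $\varphi_l\in\mathbb R^{K+1}$:
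$$\begin{aligned}\hat r_{-1}&=\hat r_0=\zeta_0/R,\qquad \hat w_l=\gamma_l|\hat r_l|^{q-2}\hat r_l\,\mathbf 1\{|\hat r_l|\ge t_l\},\\ \hat r_{l+1}&=(1+\omega)\hat r_l-\omega\hat r_{l-1}-\hat w_l-\sum_{p\le l}c_{lp}\hat w_p-\langle\varphi_l,\zeta\rangle.\end{aligned}\tag{3.3}$$
Let $E=\{\zeta:h_0\le|\zeta_0|/R\le1,\ \|(\zeta_1,\dots,\zeta_K)\|\le L\}$.

Finally, let $v_0=e_0/\|e_0\|$ and $U_k=\operatorname{span}\{\eta_0,\dots,\eta_k\}$. Let $u_0,u_1,\dots$ be the Gram–Schmidt vectors of $\eta_0,\eta_1,\dots$, with $u_l=0$ if $\eta_l\in U_{l-1}$.

**Lemma 3.3.** *Under Assumption 3.1, on an enlarged probability space, $g_0$ extends to independent standard Gaussian vectors $g_0,\dots,g_K\in\mathbb R^m$, and there is a linear isometry $V:U_{K-1}\to v_0^\perp$, such that the following hold with high probability. Write $\zeta^{(j)}=(g_0^{(j)},\dots,g_K^{(j)})$.*

*(i) For $k<K$ and $z\in U_k$ there are $b,\tilde b\in U_k$ with*
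$$A^Tz=n^{-1/2}\langle g_0,z\rangle v_0+V(z+b),\tag{3.4}$$
$$(AA^Tz)^{(j)}=z^{(j)}+\tilde b^{(j)}+\langle\varphi,\zeta^{(j)}\rangle,\tag{3.5}$$
$$\Big\|b-n^{-1/2}\sum_{l\le k}\langle g_{l+1},z\rangle u_l\Big\|\le\frac{CL\|z\|}{\sqrt n},\qquad\|\tilde b-b\|\le\frac{CL\|z+b\|}{\sqrt n},\tag{3.6}$$
*where $\varphi=n^{-1/2}\big(n^{-1/2}\langle g_0,z\rangle,\langle z+b,u_0\rangle,\dots,\langle z+b,u_{K-1}\rangle\big)$.*

*(ii) For all $j$, $|r_0^{(j)}|\le1$ and $\|(g_1^{(j)},\dots,g_K^{(j)})\|\le L$.*

*(iii) For every interval $I$, the number of $j$ with $|r_0^{(j)}|\in I$ lies between $\mu/2-L^2$ and $2\mu+L^2$, where $\mu$ is its expectation.*

*(iv) For $t>0$, let $\eta(t)$ have entries $|r_0^{(j)}|^{q-2}r_0^{(j)}\mathbf 1\{|r_0^{(j)}|\ge t\}$. Then $|\langle g_l,\eta(t)\rangle|\le L\|\eta(t)\|$ for all $t$ and $1\le l\le K$.*

*(v) For all parameters in (3.3), all $k<K$ and all unit vectors $\pi\in\{0\}\times\mathbb R^K$, the function $F(\zeta)=\langle\pi,\zeta\rangle\hat w_k(\zeta)\mathbf 1_E(\zeta)$, with $\hat w_k$ truncated at $\pm L$, satisfies*
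$$\Big|\sum_jF(\zeta^{(j)})-m\,\mathbb EF(\zeta)\Big|\le L^3\sqrt S .$$
*The expectation is over a standard Gaussian $\zeta$, with the parameters and $\pi$ fixed.*

The proof is in Appendix A. From now on we argue along an arbitrary sequence of outcomes satisfying Lemma 3.3, so all limits are deterministic. The density of $|r_0^{(j)}|$ at $h$ is $\sqrt{2/\pi}\,R\,m^{-h^2}$. Hence (iii) gives $|J|\le3S$ and
$$\#\{j:h\le|r_0^{(j)}|\le h'\}=m^{1-h^2+o(1)}\qquad\text{for fixed }0\le h<h'\le1.\tag{3.7}$$
We write $b_l,\tilde b_l,\varphi_l$ for the vectors in (i) belonging to $z=w_l\in U_l$.

**Lemma 3.4.** *Suppose that $\tau_0,\dots,\tau_k\subseteq J$, where $k<K$. Then $\|A^Tz\|=(1+o(1))\|z\|$ on $U_k$. For $l\le k$ we have*
$$\|w_l\|=O(\sqrt S),\qquad\|e_{l+1}-e_0\|=O(\sqrt S),\qquad\|\varphi_l\|=O(n^{-2\nu}).$$
*Moreover, $|r_{k+1}^{(j)}-r_0^{(j)}|\le n^{-\nu}$ for $j\notin\tau_0\cup\dots\cup\tau_k$.*

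*Proof.* Every $z\in U_k$ is supported in $J$. Thus $|\langle g_p,z\rangle|\le L\sqrt{3S}\,\|z\|=o(\sqrt n)\|z\|$ for all $p$. By (3.4)–(3.6),
$$\|b\|+\|\tilde b\|=o(\|z\|),\qquad\|A^Tz\|=(1+o(1))\|z\|,\qquad\|\varphi\|=O(\|z\|/\sqrt n),$$
and $\|(AA^Tz)_J\|=O(\|z\|)$. The definition of $\gamma_l$ now gives $\|w_l\|\le2\|(r_l)_J\|$. The residuals satisfy
$$r_{l+1}=(1+\omega)r_l-\omega r_{l-1}-AA^Tw_l.\tag{3.8}$$
Since $\|(r_0)_J\|=O(\sqrt S)$, induction proves the three bounds. If $j$ has never been selected, every vector in $U_k$ vanishes at $j$. Then (3.5) reduces to $\langle\varphi_l,\zeta^{(j)}\rangle=O(Ln^{-2\nu})$, which proves the last claim. ∎

**Theorem 3.1.** *Under Assumption 3.1, for every $q\ge2$ and $\omega\in[0,1)$, both methods satisfy, with high probability,*
$$\mathrm{IT}\ge N_0:=\left\lceil\frac{\ln(1-1/a)}{\ln\rho}\right\rceil.$$

*Proof.* We may assume $N_0\ge2$. Take $K=N_0$ and $h_*<h_0<\theta^{N_0-1}$. We show by induction that $t_k\ge\theta^{k+1}-o(1)$ and $\tau_k\subseteq J$ for $k\le N_0-2$.

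Suppose that this holds before time $k$, and fix a small $\delta>0$. By Lemma 3.4, rows with $|r_0^{(j)}|\le\theta^k-\delta$ have not been selected, and their residuals have changed by $o(1)$. Hence (3.7) gives $M_k\ge\theta^k-o(1)$. Both rules have $t_k\ge\theta M_k$, and rows outside $J$ have $|r_k^{(j)}|\le h_0+o(1)<t_k$. This completes the induction.

Lemma 3.4 now gives $\|e_k-e_0\|=o(\|e_0\|)$ for $k\le N_0-1$. ∎

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and that $\omega\le1/6$ if $q=3$. Let $K\ge1$ satisfy*
$$T_k>\max\{h_*,\,2\omega\bar H_k\}\qquad\text{for }0\le k\le K-2.\tag{3.9}$$
*Then there is $c>0$ such that the following hold for both methods.*

*(i) For $k\le K-1$, $M_k/M_0\to H_k$ in probability, and $\|e_k-e_0\|\le n^{-c}\|e_0\|$ with high probability. In particular, $\mathrm{IT}\ge K$ with high probability.*

*(ii) If also $T_{K-1}<h_*$, then $\|e_K\|\le n^{-c}\|e_0\|$ and $\mathrm{IT}=K$ with high probability.*

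*Proof.* Choose $h_0\in(h_*,1)$ below $T_0,\dots,T_{K-2}$. We prove the following statements for $l=0,\dots,K-2$ by induction.

- (A$_l$) $\tau_l\subseteq J$, $\ t_l\to T_l$ and $\gamma_l\to T_l^{2-q}$.
- (B$_l$) $|\tau_l|\to\infty$, and all but a fraction $o(1)$ of the rows in $\tau_l$ have $|r_l^{(j)}|=T_l+o(1)$.
- (C$_l$) $b_l$ and $\tilde b_l$ are linear combinations of $w_0,\dots,w_l$ with coefficients $o(1)$.

Assume them for all $l<k$, where $k\le K-1$.

*Step 1: the largest residual.* Write $\tilde b_l=\sum_{p\le l}c_{lp}w_p$. By (3.5) and (3.8), the history of row $j$ up to time $k$ is exactly the output of (3.3) for the input $\zeta^{(j)}$, with the parameters of the actual run. The last two terms of (3.3) tend to zero, uniformly over these inputs and over $\zeta\in E$. Together with (A$_l$), this has two consequences.

(a) These outputs are uniformly bounded. Every sequence of them has a subsequence with constant selection indicators that converges to an orbit.

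(b) Given a strict orbit and $\delta>0$, there is $\delta'>0$ such that, for large $n$, every row with $\big||r_0^{(j)}|-|y_0|\big|\le\delta'$ has $\big||r_k^{(j)}|-|y_k|\big|\le\delta$.

By (a), $\limsup M_k\le H_k$. For $k\ge1$, Lemma 3.1 gives $H_k\ge T_{k-1}>2\omega\bar H_{k-1}$. Hence an orbit attaining $H_k$ is a limit of strict orbits, and this is also true for $k=0$. Now (b) and (3.7) give $M_k\to H_k$. Moreover, $\|r_k\|^2/m\to0$ by (a), (3.7) and Lemma 3.4. Thus $t_k\to T_k$ for both methods.

In Steps 2 and 3 we assume $k\le K-2$.

*Step 2: the block.* Since $T_k>h_0$, Lemma 3.4 gives $\tau_k\subseteq J$. Fix $0<\delta<H_k-T_k$, and let $h$ be the smallest $|y_0|$ among the orbits with $|y_k|\ge T_k+\delta$. By (a) and Lemma 3.3(iii), at most $m^{1-h^2+o(1)}$ rows have $|r_k^{(j)}|\ge T_k+\delta$.

By Lemma 3.1(iii), there is a strict orbit with $|y_0|=h'<h$ and $|y_k|>T_k$. By (b) and (3.7), $|\tau_k|\ge m^{1-h'^2+o(1)}$. Since $\delta$ is arbitrary, (B$_k$) follows. Lemma 3.4 then gives
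$$\gamma_k=(1+o(1))\frac{\eta_k^Tr_k}{\|\eta_k\|^2}\to T_k^{2-q},$$
which proves (A$_k$).

For each $l\le k$, choose $j_l\in\tau_l$ with $|r_l^{(j_l)}|\to T_l$. Every limit orbit of this row has $s_l=1$ and $|y_l|=T_l$. By Lemma 3.1(i), it has $|y_p|\le2\omega\bar H_{p-1}<T_p$ for $l<p\le k$. So row $j_l$ is not selected again up to time $k$.

The matrix $(w_p^{(j_l)})_{l,p\le k}$ is therefore triangular. Its entries are bounded, and its diagonal is bounded away from zero. Hence $w_0,\dots,w_k$ is a basis of $U_k$, and the dual basis in $U_k$ satisfies
$$\|w_p^*\|=O(1).\tag{3.10}$$

*Step 3: interaction between rows.* Fix $p\le k$ and put
$$\pi=\big(0,\langle w_p^*,u_0\rangle,\dots,\langle w_p^*,u_{K-1}\rangle\big)/\|w_p^*\|,\qquad\chi=\max_{l<k}|\langle\varphi_l,\pi\rangle|,$$
with $\chi=0$ if $k=0$. We have $\langle\varphi_l,\pi\rangle=\langle w_l+b_l,w_p^*\rangle/(\sqrt n\,\|w_p^*\|)$. Hence (C$_l$) and Lemma 3.4 give
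$$\chi\le\frac{2}{\sqrt n\,\|w_p^*\|},\qquad\chi=O(n^{-2\nu}).\tag{3.11}$$
Let $F$ be the function in Lemma 3.3(v) for this $\pi$ and the parameters of the run. By (a), the truncation is inactive. We claim that
$$m\,|\mathbb EF(\zeta)|\le n^{o(1)}S\chi.\tag{3.12}$$

The reflection $\tilde\zeta=\zeta-2\langle\pi,\zeta\rangle\pi$ preserves the Gaussian measure, the set $E$ and the coordinate $\zeta_0$. Therefore
$$\mathbb EF(\zeta)=\tfrac12\,\mathbb E\big[\langle\pi,\zeta\rangle\big(\hat w_k(\zeta)-\hat w_k(\tilde\zeta)\big)\mathbf 1_E(\zeta)\big].\tag{3.13}$$
On $E$, the reflection changes each term $\langle\varphi_l,\zeta\rangle$ with $l<k$ by at most $2L\chi$. For fixed selections, (3.3) is Lipschitz on bounded sets. So there is a constant $C_1$ such that $|\hat w_k(\zeta)-\hat w_k(\tilde\zeta)|\le C_1L\chi$, unless
$$\big||\hat r_l(\zeta)|-t_l\big|\le C_1L\chi\quad\text{for some }l\le k.\tag{3.14}$$

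To bound the probability of (3.14), fix $\zeta_1,\dots,\zeta_K$. For each of the at most $3^l$ patterns of earlier selections and their signs, $\hat r_l$ is a polynomial $P$ in $\hat r_0$ of degree at most $(q-1)^l$. Along any sequence of points in $E$ satisfying (3.14), every limit orbit has $|y_l|=T_l$, and $P'$ converges to its derivative $D_l$. By Lemma 3.1(ii), $|P'|\ge2^{-l-1}$ at all such points for large $n$.

A nonconstant polynomial takes each value at most $\deg P$ times. So the values of $\hat r_0$ at these points form a set of Lebesgue measure $O(L\chi)$. On $E$ the density of $\hat r_0$ is at most $RS/m$. Hence the part of $E$ where (3.14) holds has probability $O(L\chi RS/m)$. Also $\mathbb P(E)\le S/m$, and on $E$ we have $|\langle\pi,\zeta\rangle|\le L$ and $\hat w_k=O(1)$. Substituting these bounds in (3.13) proves (3.12).

The coefficient of $w_p$ in $b_k$ is $\langle b_k,w_p^*\rangle$. By (3.6), (3.10) and Lemma 3.4,
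$$\langle b_k,w_p^*\rangle=\frac{\|w_p^*\|}{\sqrt n}\sum_jF(\zeta^{(j)})+O(Ln^{-2\nu}).$$
By Lemma 3.3(v) and (3.10)–(3.12), the first term has modulus at most $n^{o(1)}\big(S/n+\sqrt{S/n}\big)=o(1)$. Finally, $\|\tilde b_k-b_k\|=O(Ln^{-2\nu})$, so (3.10) shows that the coefficients of $\tilde b_k$ are also $o(1)$. This proves (C$_k$) and completes the induction. Step 1 and Lemma 3.4 give (i).

*Step 4: the last iteration.* Let $k=K-1$ and $T_k<h_*$, and put $s=m^{1-t_k^2}$. By Step 1, we may assume that $\nu$ was chosen so small that $s\ge n^{1+4\nu}$.

Outside $J$, the entries of $r_k$ and $r_0$ differ by at most $n^{-\nu}$. On $J$, both are bounded. By Lemma 3.3(iii), at most $sn^{-\nu+o(1)}$ of the numbers $|r_0^{(j)}|$ lie within $n^{-\nu}$ of $t_k$. Consequently,
$$\|\eta_k-\eta(t_k)\|_1\le sn^{-\nu+o(1)},\qquad\|\eta_k\|+\|\eta(t_k)\|=O(\sqrt s).$$
Also $\langle g_0,\eta(t_k)\rangle\ge sn^{-o(1)}$. Lemma 3.3(ii) and (iv) now give
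$$\langle g_0,\eta_k\rangle\ge sn^{-o(1)},\qquad|\langle g_l,\eta_k\rangle|\le sn^{-\nu+o(1)}\quad(1\le l\le K).$$
Since $\sqrt s\le sn^{-1/2-2\nu}$, formulas (3.4) and (3.6) show that the angle between $A^T\eta_k$ and $e_0$ is at most $n^{-\nu+o(1)}$.

Let $\Pi$ be the orthogonal projector onto the line through $A^T\eta_k$. By (2.1),
$$e_K=(I-\Pi)e_k+\omega(e_k-e_{k-1}).$$
Both $e_k$ and $e_{k-1}$ are within $O(\sqrt S)$ of $e_0$. Thus $\|e_K\|\le n^{-\nu+o(1)}\|e_0\|$, and we may take $c=\nu/2$. ∎

**Corollary 3.1.** *Let $A$, $e_0$ and $K$ be as in Theorem 3.2. With high probability, for every continuously differentiable $f$ near $x^\dagger$ with $f(x^\dagger)=0$ and $f'(x^\dagger)=A$, there is $\delta_0>0$ such that the statements about $\mathrm{IT}$ in Theorem 3.2 hold for (1.1) with $x_0=x^\dagger+\delta e_0$ and all $0<\delta<\delta_0$.*

*Proof.* Suppose that no residual of the linear run lies exactly on a threshold before time $K$. As $\delta\to0$, induction shows that the nonlinear run selects the same blocks and that $(x_k-x^\dagger)/\delta\to e_k$ for $k\le K$. This gives the claim.

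It remains to exclude ties. A tie at time $k$ means $Q(r_k)=0$, where $Q(r)$ is $(r^{(j)})^2-\rho(r^{(i)})^2$ or $2(r^{(j)})^2-(r^{(i)})^2-\|r\|^2/m$ for some $i,j$. At $k=0$ this has probability zero.

Let $1\le k<K$. By Step 2, with high probability each block $\tau_l$ with $l<k$ has at least three rows that are not selected again before time $k$. Then $u_{k-1}\neq0$, and every nonzero vector in $U_{k-1}$ has at least three nonzero entries. Hence $Q$ does not vanish identically on $U_{k-1}^\perp$. By (A.1), given the information revealed before $Av_k$, the vector $r_k$ is a fixed vector plus a nondegenerate Gaussian vector in $U_{k-1}^\perp$. So a tie has conditional probability zero. ∎

### 3.3. The choice of parameters

**Theorem 3.3.** *Under Assumption 3.1, the following hold for both methods.*

*(i) Let $\omega=0$ and $\lambda=\max\{\theta,\Lambda-1\}$. Then $T_k=\theta\lambda^k$. If no $T_k$ equals $h_*$ and some $T_k$ is below $h_*$, then with high probability*
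$$\mathrm{IT}=1+\min\{k\ge0:\theta\lambda^k<h_*\}.$$

*(ii) Let $q=2$, $2\omega<h_*$ and $\rho^{N_0}\ne1-1/a$. Then $\mathrm{IT}=N_0$ with high probability. By Theorem 3.1, this is optimal among all $q\ge2$ and $\omega\in[0,1)$.*

*(iii) Suppose that $\omega\le1/6$ and*
$$\frac{2\omega(1+\omega)}{1-\omega}<h_*<\theta<\frac{1-2\omega}{1+2\omega}.\tag{3.15}$$
*If $\Lambda<2(1+\omega)$ and no $T_k$ equals $h_*$, then $N=1+\min\{k:T_k<h_*\}$ is finite and $\mathrm{IT}=N$ with high probability. If $\Lambda\ge2(1+\omega)$, then $\mathrm{IT}\to\infty$ in probability.*

*Proof.* (i) Orbits with $s_k=0$ have $|y_{k+1}|\le T_k$. Orbits with $s_k=1$ have $|y_{k+1}|=|y_k|(|y_k/T_k|^{q-2}-1)$, with maximum $(\Lambda-1)H_k$. Since $H_{k+1}\ge T_k$ by Lemma 3.1, we obtain $H_{k+1}=\lambda H_k$. Now apply Theorem 3.2.

(ii) Suppose that $H_l=\theta^l$ for $l\le k$, where $k\le N_0-2$. Then $T_l>h_*>2\omega=2\omega\bar H_l$ for $l\le k$. Lemma 3.1 gives $H_{k+1}\ge T_k$ and shows that an orbit attaining $H_{k+1}$ has never been selected. Hence $H_{k+1}=T_k$. Apply Theorem 3.2 with $K=N_0$.

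(iii) Let $\Lambda<2(1+\omega)$. On every orbit, either $1\le d_k\le\Lambda$, or $d_k=0$ and $|y_k|\le\theta H_k$. So Lemma 3.2 applies with $\Lambda'=\Lambda$ and $\kappa=\max\{2\omega,(1+2\omega)\theta\}$. It gives $H_k\to0$ and $2\omega\bar H_k<h_*$. Thus $N$ is finite and (3.9) holds with $K=N$.

Now let $\Lambda\ge2(1+\omega)$, and put $H_{-1}=H_0=1$. An orbit attaining $H_k$ has $d_k=\Lambda$, so
$$H_{k+1}\ge(\Lambda-1-\omega)H_k-\omega H_{k-1}\ge H_k+\omega(H_k-H_{k-1}).$$
Hence $H_k$ is nondecreasing. Since $\theta>h_*>2\omega$, condition (3.9) holds for every $K$. Theorem 3.2(i) completes the proof. ∎

**Remark 3.1.** If $\rho<1-1/a$, Theorem 3.2 with $K=1$ gives $\mathrm{IT}=1$ for all $q$ and $\omega$. If $\rho>1-1/a$, condition (3.15) holds for all sufficiently small $\omega\ge0$.

**Remark 3.2.** Almost all selected residuals lie just above the threshold, so the step length $\gamma_k$ fits those rows. The largest residual then receives a step $\Lambda$ times too long. Momentum raises the largest tolerable factor from $2$ to $2(1+\omega)$. This gain has no connection with the condition number of $A$, which tends to one.

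The same boundary appears in the worst case, where the separation is exponential.

**Theorem 3.4.** *Apply MRWNK-m to $f(x)=A(x-x^\dagger)$, where $A$ is an $m\times m$ diagonal matrix whose squared diagonal entries $\alpha_j$ lie in $[1,1+\delta]$, with $\delta>0$.*

*(i) If $\omega\le1/9$, $\theta<\frac{1-2\omega}{1+2\omega}$ and $(1+\delta)\Lambda<2(1+\omega)$, then $\mathrm{IT}=O(1+\ln(m/\varepsilon))$ for all such $A$ and all $x_0$.*

*(ii) If $\omega<1/2$ and $\Lambda>2(1+\omega)$, there is $c>0$ such that, for every large $m$, some such $A$ and $x_0$ give $\mathrm{IT}\ge cm$ for $\varepsilon=1/2$.*

*Proof.* Each residual obeys the recursion in Lemma 3.2, with $d_k^{(j)}=\gamma_k\alpha_j|r_k^{(j)}|^{q-2}$ on $\tau_k$ and $d_k^{(j)}=0$ elsewhere. The definition of $\gamma_k$ is equivalent to
$$\sum_{j\in\tau_k}|r_k^{(j)}|^q\,(d_k^{(j)}-1)=0.\tag{3.16}$$
Two multipliers in the same block have ratio at most $\Lambda'=(1+\delta)\Lambda$. So they all lie in $[1/\Lambda',\Lambda']$. In case (i), $1/\Lambda'>1/(2+2\omega)\ge4\omega$. Lemma 3.2 therefore applies with $\kappa=\max\{1+2\omega-1/\Lambda',(1+2\omega)\theta\}$, and $M_k$ decays geometrically at a rate independent of $m$. This proves (i). Part (ii) is proved in Appendix B. ∎

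## 4. Examples

The following values come from the theorems. They are not results of numerical experiments.

**Example 4.1.** Consider RBWNK-m with $m=n^{7/4+o(1)}$, so that $h_*=0.654\ldots$ and $\theta=0.707\ldots$. Without momentum, Theorem 3.3 gives $\mathrm{IT}=2$ for $q=2,3$, and $\mathrm{IT}\to\infty$ for every $q\ge4$.

Now take $q=4$ and $\omega=0.1$. An orbit with $y_0>0$ and $s_0=1$ has $y_1=y_0-2y_0^3$. Hence $H_1=1$ and $T_1=T_0=\theta$. The equation $|y_1|=\theta$ has the root $\bar y=0.9367\ldots$ in $[\theta,1]$.

Orbits with $s_1=1$ have $|y_2|<0.81$. Among orbits with $s_1=0$, the largest value of $|y_2|$ is $1.1\theta+0.1\bar y=0.871\ldots$. Thus $T_2=0.616\ldots<h_*$, and Theorem 3.2 gives $\mathrm{IT}=3$ with high probability. Momentum reduces an unbounded count to three.

**Example 4.2.** For MRWNK-m with $\omega=0$ and $m=n^{5/4+o(1)}$, Theorem 3.3 gives the following limits of $\mathrm{IT}$ in probability.

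| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $q=2$ | 1 | 2 | 3 | 5 | 16 |
| $q=3$ | 1 | 3 | 3 | 5 | 16 |
| $q=4$ | 1 | $\infty$ | $\infty$ | 5 | 16 |
| $q=6$ | 1 | $\infty$ | $\infty$ | $\infty$ | 16 |

In particular, lowering the threshold can increase the number of iterations without bound.

**Example 4.3.** In Theorem 3.4 take $q=3$, $\rho=0.21$ and $\delta=0.005$, so that $\Lambda=2.182\ldots$. Halving the error takes $\Omega(m)$ iterations in the worst case for $\omega=0$, and $O(\ln m)$ iterations for $\omega=0.1$.

## 5. Conclusion

On polynomially tall Gaussian systems, the iteration counts of RBWNK-m and MRWNK-m with moderate momentum are determined by the scalar recursion (3.1). For this model, the parameter question of [8] has a definite answer. The exponent $q=2$ is optimal, and momentum cannot improve on it. For larger $q$, within the range of Theorem 3.3(iii), the count is bounded exactly when $\rho^{1-q/2}<2(1+\omega)$.

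The exact formula excludes the ties $T_k=h_*$, momentum beyond condition (3.9), and systems with bounded $m/n$. We have not proved a growth rate for the average count when it diverges. The test problems of [8] lie outside our assumptions, so the agreement with the Broyden experiment is only qualitative.

## Appendix

### A. The proof of Lemma 3.3

Condition on $e_0$. Following [10, 11], reveal $Av_0,A^Tu_0,Av_1,A^Tu_1,\dots$ in this order. Here $v_{l+1}$ is the normalized component of $A^Tu_l$ orthogonal to $v_0,\dots,v_l$. If $u_l=0$, put $v_{l+1}=0$ and draw $g_{l+1}$ independently.

Since $e_l\in\operatorname{span}\{v_0,\dots,v_l\}$, each query is determined by the previous answers. Given those answers, the part of $A$ acting between the orthogonal complements of the queried subspaces still has independent $N(0,1/n)$ entries. Let $P_l$ be the orthogonal projector onto $U_l$. By induction, $Av_0=n^{-1/2}g_0$ and, whenever $u_l\ne0$,
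$$A^Tu_l=n^{-1/2}\sum_{p\le l}\langle g_p,u_l\rangle v_p+\beta_lv_{l+1},\qquad Av_{l+1}=\beta_lu_l+n^{-1/2}(I-P_l)g_{l+1}.\tag{A.1}$$
Conditionally on the past, $n\beta_l^2$ is chi-squared with between $n-K$ and $n$ degrees of freedom. The component $P_lg_{l+1}$ is supplied by auxiliary Gaussian variables, so that $g_{l+1}$ is standard Gaussian and independent of the past. With high probability, $|\beta_l-1|\le L/\sqrt n$ and $\|P_lg_{l+1}\|\le L$ for all these $l<K$.

Define $Vz=\sum_l\langle z,u_l\rangle v_{l+1}$. For $z\in U_k$, and $l\le k$ with $u_l\ne0$, the coefficient of $v_{l+1}$ in $A^Tz$ is
$$\beta_l\langle z,u_l\rangle+n^{-1/2}\langle g_{l+1},z\rangle-n^{-1/2}\langle P_lg_{l+1},z\rangle .$$
This gives (3.4) and the first bound in (3.6). For $z'\in U_k$, the second formula in (A.1) gives
$$AVz'=z'+n^{-1/2}\sum_l\langle z',u_l\rangle g_{l+1}+z'',\qquad z''\in U_k,\quad\|z''\|\le CL\|z'\|/\sqrt n.$$
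Taking $z'=z+b$ and $\tilde b=b+z''$ proves the rest of (i).

Part (ii) follows from Gaussian tail bounds; in particular, $\mathbb P(\max_j|g_0^{(j)}|>R)\le1/R$. For (iii), apply Chernoff's inequality to the $O(m^2)$ intervals whose endpoints are the $i/m$ quantiles of $|r_0^{(1)}|$, and round any other interval to these. In (iv), there are at most $m$ different nonzero vectors $\eta(t)$, and they are independent of $g_1,\dots,g_K$. A union bound suffices.

Finally, the functions in (v) are computed by a bounded number of arithmetic operations and comparisons. They have the envelope $L^2\mathbf 1_E$, and $m\,\mathbb P(E)\le S$. Lemma 2.1 and Markov's inequality prove (v). ∎

### B. The proof of Theorem 3.4(ii)

For $d>1$ and $x>0$, put
$$\alpha(d,x)=\frac\Lambda d\Big(1-\frac{d-1}{x\theta^q}\Big).$$
As $x$ varies, this takes every value below $\Lambda/d$. Since $\Lambda>2+2\omega$, we can fix positive integers $p,p_0,p_1$ such that $\alpha(2,p_0/p)$ and $\alpha(2+2\omega,p_1/p)$ lie in $(1,1+\delta)$.

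For $\lambda<1$ close to one, put
$$\bar d_0=1+\lambda,\qquad\bar d_1=1+\omega+\lambda+\omega/\lambda,\qquad\bar\alpha_i=\alpha(\bar d_i,p_i/p).$$
Then $\bar\alpha_i\in(1,1+\delta)$, and the numbers $d_i'=\bar d_i\bar\alpha_i/\Lambda$ stay in a compact subset of $(0,1)$. Since $\omega<1/2$, there is a fixed $\vartheta\in(0,1)$ with $|1-\sigma d_i'|\le\vartheta$ for all $\sigma\in[1,1/(1-\omega)]$.

Let $K$ be the largest integer with $p+p_0+(K-1)p_1\le m$, and take $\lambda=\vartheta^{1/K}$. The system consists of the following rows.

- There are $p$ leading rows with squared norm $1$ and initial residual $1$.
- For $0\le k<K$, there is a group $G_k$ of $p_i$ rows with squared norm $\bar\alpha_i$ and initial residual $\theta\lambda^k$, where $i=\min\{k,1\}$.
- All remaining rows have squared norm $1$ and residual zero.

We claim that at each time $k<K$ the leading residuals equal $(-\lambda)^k$, and the block consists of the leading rows and $G_k$.

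Suppose that this holds up to time $k$. By (3.16) and the definition of $\alpha$, the leading rows have multiplier $\bar d_i$ and the rows of $G_k$ have multiplier $d_i'$. The choice of $\bar d_i$ makes the next leading residual $(-\lambda)^{k+1}$. As long as a row of $G_l$ with $l\le k$ is not selected again, its residual is $\theta\lambda^l(1-\sigma d'_{\min\{l,1\}})$ for some $\sigma\in[1,1/(1-\omega)]$. This has modulus at most $\theta\vartheta$, which is below $\theta\lambda^{k+1}$ when $k+1<K$. Later groups are unchanged, so the claim follows.

All nonzero entries of $e_0$ have comparable size, and their number is of order $m$. After $k<K$ steps, only $O(k)$ entries have changed. Hence $\|e_k\|>\|e_0\|/2$ for $k\le cm$, with a suitable $c>0$. ∎
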